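# Nonlinear Susceptibility and Absence of Chaos in the Biquadratic Phase of a Spin-1 Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-range spin-1 model with independent centered Gaussian bilinear ($J$) and biquadratic ($K$) couplings is studied rigorously. Let $\mu$ be the Parisi measure of the occupations $S_i^2$ in the model annealed over $J$, let $Q_*$ be the top of its support, and let $a=(J/T)^2$. We assume $aQ_*<1$. This region contains all $T\ge J$ and includes points where replica symmetry is broken. The quenched correction to the quartic magnetic response is shown to be a Stieltjes transform of $\mu$. At zero field the spin-glass susceptibility is finite, but it does not self-average unless $\mu$ is a point mass. When $\mu$ is not a point mass, resampling all the bilinear couplings causes no chaos of the occupations at zero field. Chaos, in its weak form, is restored by an infinitesimal uniform field applied before the thermodynamic limit is taken.

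**Keywords:** Spin glasses; Biquadratic couplings; Parisi measure; Disorder chaos.

## I. Introduction

A spin-1 glass has two overlaps, one for the spins $S_i$ and one for the occupations $S_i^2$. De Araújo, da Costa and Nobre [1] added random biquadratic couplings to the Ghatak–Sherrington model [2]. For large $K$ they found that the replica-symmetric solution becomes unstable while the spin overlap still vanishes. They called this region the biquadratic spin-glass phase and suggested that it should affect response functions. Their method detects the phase but does not describe it.

The free energy of such models is now known [3,4]. Gaussian overlap fluctuations and the formula $\chi_{SG}=1/(1-\beta^2)$ are classical for the Sherrington–Kirkpatrick (SK) model at high temperature [5,6], where there is a single state. Franz, Mézard, Parisi and Peliti [7] expressed the moments of the overlap law as responses to multi-spin perturbations, and Aronow and Lopatto [8] recently identified the overlap structure of unperturbed even Ising models. In the SK model, an arbitrarily small fixed resampling of the couplings is chaotic: the overlap between the old and the new system concentrates [9,10].

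The purpose of this work is to show how much more than an instability can be extracted from the model of [1]. Under the assumption $aQ_*<1$ we prove three results.

1. The response to a *uniform field*, followed along a line of couplings, determines the whole Parisi measure $\mu$ (Theorem 1). The formula fails when $aQ_*>1$.
2. At zero field the spin overlap is, sample by sample, a mixture of Gaussians. The variance of $\chi_{SG}$ over samples is asymptotically at least one third of the variance of $\mu$ (Theorem 2).
3. At zero field, replacing every $J_{ij}$ by an independent copy changes the law of the overlap of occupations by a bounded factor only. If $N\to\infty$ and then $h\to0$, the same replacement is chaotic in the weak sense (Theorem 3).

To our knowledge these results are new. The methods come from Talagrand's cavity method and two-replica bound [6,11], Guerra's interpolation [12], the Ghirlanda–Guerra argument [13], and the approach to chaos of Chen and Panchenko [14]. Appendix B adapts estimates of Lopatto [15,16].

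Section II defines the model. Section III proves the stability of the solution with zero spin overlap. Section IV treats the magnetic response, and Section V treats fluctuations and chaos. Section VI concludes.

## II. The Model and its Free-Energy Density

Let $S\in\{-1,0,1\}^N$, $n_i=S_i^2$ and $\rho=N^{-1}\sum_i n_i$. With independent standard Gaussians $g_{ij},g'_{ij}$, put
$$B_x(S)=\frac1{\sqrt N}\sum_{i<j}g_{ij}(S_iS_j+x\,n_in_j),\qquad A_2(n)=\frac1{\sqrt N}\sum_{i<j}g'_{ij}n_in_j .$$
The model is
$$-\beta H=\sqrt a\,B_0(S)+\sqrt b\,A_2(n)+d\sum_i n_i+h\sum_i S_i, \tag{1}$$
where $a=\beta^2J^2>0$, $b=\beta^2K^2>0$ and $d\ge0$. Reference [1] is the case $d=h=0$. We take $a\le4$, which costs nothing because $Q_*>1/4$ below.

For replicas $S^l$ we write
$$q_{lm}=S^l\cdot S^m/N,\qquad Q_{lm}=n^l\cdot n^m/N,\qquad M_{lm}=n^l\cdot S^m/N,$$
and $\nu=\mathbb E\langle\cdot\rangle$. Let $F(h)=\lim N^{-1}\mathbb E\log Z$ and $F^A(h)=\lim N^{-1}\mathbb E\log\mathbb E_gZ$. Averaging over $g$ leaves a lattice gas, so
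$$F^A(h)=\max_\rho\,[\Psi(\rho)+\rho\log\cosh h],\qquad \Psi(\rho)=\mathcal L(\rho)+(d+\log2)\rho+a\rho^2/4 .$$
Here $\mathcal L(\rho)$ is the free energy of $\sqrt bA_2$ at density $\rho$.

For a probability measure $\zeta$ on $[0,b+1]$, put $m(\tau)=\zeta[0,\tau]$. Let $\Phi$ solve $\Phi_\tau+\frac12(\Phi_{xx}+m\Phi_x^2)=0$, with $\Phi=\log2\cosh(x/2)-\tau/8$ above the support of $\zeta$. For convex $\xi$, put $\xi^*(\tau)=\max_{0\le Q\le1}(\tau Q-\xi(Q))$ and
$$\mathcal P(\xi,\rho;\zeta,\eta)=\Phi(0,\eta)-(\rho-\tfrac12)\eta+\tfrac12\int[\xi^*(\tau)-(\rho-\tfrac14)\tau]\,d\zeta+\tfrac12\xi(\rho).$$
We use three known facts.

**(F1)** A lattice gas of density $\rho$ with covariance $N\xi(Q)+O(1)$, $\xi$ convex, has limiting free energy at most $\inf_{\zeta,\eta}\mathcal P$ [12]. Equality holds if $\xi$ is a polynomial with nonnegative coefficients, no terms of degree below two, and $\xi'(1)\le b+1$ [3,4]. In particular $\mathcal L=\inf\mathcal P$ for $\xi_0(Q)=bQ^2/2$.

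**(F2)** For $\xi_0$ and $0<\rho<1$ the minimizer $(\zeta,\eta)$ is unique, by joint strict convexity [17, Theorem 4]. Let $dX=m\Phi_x\,d\tau+dW$ with $X_0=\eta$. Then $\varphi_\tau=\frac12+\Phi_x(\tau,X_\tau)$ is a martingale with mean $\rho$. By the first-order conditions [18], the derivative of $\mathcal P$ in the direction $\delta_\tau-\zeta$ vanishes for each $\tau\in\operatorname{supp}\zeta$, and
$$\mathbb E\varphi_\tau^2=\tau/b,\qquad b\,\mathbb E\Phi_{xx}(\tau,X_\tau)^2\le1 .$$
Hence $\operatorname{supp}\zeta\subset[b\rho^2,b\rho)$.

**(F3)** The function $\Phi_{xx}(\tau,\cdot)$ is even and log-concave, with values in $(0,1/4]$ [16, Section 3].

**Lemma 1.** *$\Psi$ has a unique maximizer $p$, and $1/2<p<1$. With $\bar\tau=\int\tau\,d\zeta$, the minimizer at $p$ satisfies $\eta=d+\log2+ap/2+(bp-\bar\tau)/2$.*

From now on $(\zeta,\eta)$ is the minimizer at $p$. The Parisi measure $\mu$ is the law of $\tau/b$ under $\zeta$. Set
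$$Q_*=\max\operatorname{supp}\mu\in[p^2,p),\qquad \mu_j=\int Q^j\,d\mu,\qquad\sigma^2=\mu_2-\mu_1^2 .$$
We also need
$$A_1(n)=N^{-1/2}\sum_{i<j}g'_{ij}(n_i+n_j-2\rho),\qquad \alpha_1=\sqrt b\,p(p-\mu_1),\qquad \alpha_2=\tfrac12\sqrt b\,(p^2-\mu_2).$$

**Lemma 2.** *(i) For a polynomial $f$, as $\epsilon\to0$ and $\rho\to p$,*
$$\inf\mathcal P(\xi_0+\epsilon f,\rho;\cdot)=\mathcal L(\rho)+\tfrac\epsilon2\Big[f(p)-\int f\,d\mu\Big]+o(\epsilon).$$
*(ii) Let $\mathcal A_\delta$ be the set where one of $|\rho-p|$, $|A_1/N-\alpha_1|$, $|A_2/N-\alpha_2|$ exceeds $\delta$. In the lattice gas at $h=0$, the Gibbs mass of $\mathcal A_\delta$ is at most $e^{-cN}$ with probability at least $1-e^{-cN}$, for some $c=c(\delta)>0$ and all large $N$.*

Both lemmas are proved in Appendix A.

The case $\sigma^2>0$ does occur. Suppose that $\mu=\delta_Q$. At $d=0$, Lemma 1 and (F2) are then the replica-symmetric equations of [1] with $q=0$, together with the stability condition $\lambda_2^{(T)}\ge0$. For any fixed $d$ they give $p-Q\le(2\pi bQ)^{-1/2}$ and $\eta=O(\sqrt b)$. The variable $X_{bQ}$ therefore has density of order $b^{-1/2}$ near the origin, so $b\,\mathbb E\Phi_{xx}^2\ge c\sqrt b$. This is impossible for large $b$. Thus for $a\le1$ and large $b$ we have both $aQ_*<1$ and $\sigma^2>0$.

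## III. Stability of the Solution with Zero Spin Overlap

In this section $aQ_*<1$. For $0\le t\le a$, replace (1) by
$$\sqrt t\,B_x-\tfrac t2\operatorname{Var}B_x+\tfrac a2\operatorname{Var}B_0+\sqrt b\,A_2+d\sum_i n_i+h\sum_iS_i+Y(n), \tag{2}$$
where $Y$ is any random function independent of $g$. Note that $\operatorname{Var}B_0$ depends only on $n$. When $x=0$ and $Y=0$, the value $t=a$ gives the model and $t=0$ gives the lattice gas.

Suppose a Gaussian field of covariance $s\,\mathcal C$ enters a Hamiltonian with half its variance subtracted. For a function $f$ of $k$ replicas, integration by parts gives
$$\partial_s\mathbb E\log Z=-\tfrac12\nu(\mathcal C_{12}),\qquad\partial_s\nu(f)=\sum_{l<m}c_{lm}\,\nu(f\,\mathcal C_{lm}). \tag{3}$$
Here $c_{lm}=1$ for $l<m\le k$, $c_{l,k+1}=-k$ for $l\le k$, $c_{k+1,k+2}=k(k+1)/2$, and the other coefficients vanish. The positive coefficients sum to $k^2$ and the negative ones to $-k^2$.

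Put $\theta=\tanh^2h$ and $\omega=\theta+N^{-1/2}+|q_{12}|$. We always assume $|h|\le1$ and $|x|\le\theta$.

**Lemma 3.** *Let $P$ be a monomial of degree $D$ in the $q_{lm}$. Let $\psi$ be a bounded function of the occupations of finitely many replicas and of randomness independent of $g$. Then*
$$\nu\big(\psi P\,[(1-tQ_{12})q_{12}-\theta Q_{12}]\big)=\frac1N\,\nu\Big(\psi Q_{12}\frac{\partial P}{\partial q_{12}}\Big)+O\big(\nu(\omega^{D+2})+|xh|\,\nu(\omega^D)\big), \tag{4}$$
$$\nu\big((M_{12}-Q_{12}\tanh h)^2\big)\le C\,\nu(\omega^2). \tag{5}$$

*Proof.* We make a cavity in the sign of one spin only. Fix a site $i$, put $\varepsilon_l=S_i^l$, and let $q^-_{lm}=q_{lm}-\varepsilon_l\varepsilon_m/N$. Let $\nu_s$ be the average when the variances of the $g_{ij}$, $j\ne i$, are multiplied by $s$, also in the term $-\frac t2\operatorname{Var}B_x$.

Then (3) holds with $\mathcal C_{lm}=t\varepsilon_l\varepsilon_mq^-_{lm}$ plus a remainder. The remainder consists of terms of size $O(|x|)$ containing one factor $\varepsilon$, and a term of size $O(x^2)$. Since $\mathcal C$ is bounded, $\nu_s(f)\le C\nu(f)$ for $f\ge0$. Under $\nu_0$, given all other variables, the $\varepsilon_l$ are independent with means $n_i^l\tanh h$.

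Let $G$ not depend on the signs at site $i$, and let $\bar\omega$ be the maximum of $\omega$ over the replica pairs involved. Expand $\nu_s(\varepsilon_1\varepsilon_2G)$ to first order at $s=0$.

- The value at $s=0$ is $\theta\,\nu_0(n_i^1n_i^2G)$.
- In the first derivative, the pair $(1,2)$ gives $t\,\nu_0(n_i^1n_i^2q^-_{12}G)$.
- Every other pair leaves at least two unpaired signs, and so gains a factor $\theta$.
- The terms linear in $x$ leave at least one unpaired sign, and so are $O(|xh|)$.

The second derivative, and the cost of returning from $\nu_0$ to $\nu$, are both $O(\nu(|G|\bar\omega^2))$. Hence
$$\nu(\varepsilon_1\varepsilon_2G)=\nu\big(n_i^1n_i^2(\theta+tq^-_{12})G\big)+O\big(\nu(|G|(\bar\omega^2+|xh|))\big).$$
Take $G=\psi P(q^-)$ and use
$$P(q)=P(q^-)+N^{-1}\sum_{l<m}\varepsilon_l\varepsilon_m\,\partial_{lm}P(q^-)+O(\bar\omega^{D+2}).$$
The pair $(1,2)$ in this sum gives the main term on the right of (4). The other pairs leave unpaired signs and contribute $O(N^{-1}\nu(\bar\omega^D))$. Averaging over $i$ gives (4).

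The expansion to order zero gives $\nu(n_i^1\varepsilon_2G)=\tanh h\;\nu(n_i^1n_i^2G)+O(\nu(|G|\bar\omega))$. Take for $G$ the quantity $M_{12}-Q_{12}\tanh h$ with site $i$ removed, and average over $i$. The Cauchy–Schwarz inequality gives (5). ∎

Let $\mathcal B_\delta$ be the event that $|q_{12}|>\delta$, or $Q_{12}>Q_*+\delta$, or one of $n^1,n^2$ lies in $\mathcal A_\delta$. For even $k$, apply (4) with $P=q_{12}^{k-1}$ and $\psi=1$. Outside $\mathcal B_\delta$ we have $1-tQ_{12}\ge1-a(Q_*+\delta)$ and $|q_{12}|^{k+1}\le\delta q_{12}^k$. For $\delta$ small depending on $k$, Young's inequality yields
$$\nu(q_{12}^k)\le C_k\big[(\theta+N^{-1/2})^k+\nu(\mathcal B_\delta)\big]. \tag{6}$$

To bound $\nu(\mathcal B_\delta)$ we need a one-site inequality. For $r,s\ge0$ and an independent standard Gaussian $z$, put
$$\varphi=\varphi_{bQ_*+s},\qquad \ell=e^{-r/2}\cosh\sqrt r z,\qquad\Lambda=1-\varphi+\varphi\ell,$$
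$$U(r,s)=\mathbb E\,\frac{\varphi^2\ell^2\tanh^2\sqrt rz}{\Lambda},\qquad V(r,s)=\mathbb E\,\frac{\varphi^2\ell^2}{\Lambda}.$$

**Lemma 4.** *If $V(r,s)=Q_*+s/b$ and $U(r,s)\ge rQ_*$, then $r=s=0$.*

The proof is in Appendix B.

**Proposition 5.** *For each $\delta>0$ there is $c>0$ with the following property. Suppose $|h|\le c$, and $\max|Y|\le cN$ with probability at least $1-e^{-N}$. Then $\nu(\mathcal B_\delta)\le e^{-cN}$ for all large $N$, uniformly in $t\in[0,a]$.*

*Proof.* We may assume that $\delta$ is small enough for (6) with $k=2$, and that $a(Q_*+\delta)<1$.

First let $h=x=0$ and $Y=0$. Write $Z_t$ for the partition function, so that $\mathbb E_gZ_t=Z_0$. Let $Z^{(2)}_t$ be the two-replica partition function restricted to $\mathcal B_\delta$. We claim that, for some $c_1>0$,
$$Z^{(2)}_t\le e^{-c_1N}Z_0^2 \tag{7}$$
outside an event of exponentially small probability. There are three kinds of pairs.

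*(a) One replica lies in $\mathcal A_{\delta'}$, for a fixed $\delta'\le\delta$ chosen in (c).* Lemma 2(ii) and Markov's inequality in $g$ give (7) for these pairs.

*(b) $Q_{12}\le Q_*+\delta$ and $|q_{12}|>\delta$.* Averaging over $g$ multiplies the lattice-gas weight by at most $e^{aNq^2/2}$. Given the occupations, the signs produce the overlap $q$ with probability at most $e^{-Nq^2/2Q}$. Markov's inequality applies again.

*(c) $Q_{12}>Q_*+\delta$.* Fix overlaps $(q,Q)$ and take both densities equal to $p$. By reversing $S^2$ we may assume $q\ge0$. Put $r=tq$, $\tau=bQ$, $s=\tau-bQ_*$ and $\lambda=\eta+\bar\tau/2$.

Take a Ruelle cascade $(v_\alpha)$ whose overlap $u$ is uniform on $[0,1]$, with independent Gaussian fields $y_\alpha,y'_\alpha$. For $u<1/2$ their covariances are $0$ and the $2u$-quantile of $\zeta$. For $u\ge1/2$ they are $r$ and $\tau$. Couple both replicas to the same fields. Since $tq^2+bQ^2$ is convex, the Guerra–Talagrand interpolation [11,12] bounds the constrained free energy of the pair, for any $\vartheta\in\mathbb R^2$ and up to $o(1)$, by
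$$2p(d+\log2-\lambda)+\frac{(a+b)p^2}2+\int\xi_0^*\,d\zeta-\vartheta_1q-\vartheta_2Q+\mathbb E\log\sum_\alpha v_\alpha\sum_{S,S'}w_\alpha(S)w_\alpha(S')\,e^{\vartheta_1SS'+\vartheta_2S^2S'^2}. \tag{8}$$
Here $S,S'\in\{-1,0,1\}$ and
$$w_\alpha(S)=2^{-S^2}\exp\big[y_\alpha S+(y'_\alpha+\lambda-\tfrac{r+\tau}2)S^2\big].$$

At $\vartheta=0$ the inner sum is a square, and the cascade parameters are half those of $\zeta$. The last term of (8) is then $2[\Phi(0,\eta)+\eta/2+\bar\tau/8]$, and (8) equals $2\Psi(p)$.

For the same reason, the tilted law of the fields is that of a single system. The gradient of (8) at $\vartheta=0$ is therefore $\Delta=(U(r,s)-q,\;V(r,s)-Q)$. The Hessian is at most $2$, so a suitable $\vartheta$ lowers the bound by $|\Delta|^2/4$.

If $\Delta=0$, then $U=q\ge rQ_*$ and $s>0$, contrary to Lemma 4. By compactness, $|\Delta|$ is bounded below uniformly in $(t,q,Q)$. Moving the densities by $\delta'$ changes the bound by $O(\delta')$, so we may fix $\delta'$ small. Gaussian concentration and a sum over the polynomially many overlap values complete the proof of (7).

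Now let $\Delta_N(t)=N^{-1}\mathbb E\log(Z_0/Z_t)$. As long as $\Delta_N(t)\le c_1/4$, concentration and (7) make $\nu(\mathcal B_\delta)$ exponentially small. Then (3) and (6) give $\Delta_N'\le\nu(q_{12}^2)/4\le C/N$. Since $\Delta_N(0)=0$, continuity gives $\Delta_N\le Ca/N$ on all of $[0,a]$. This proves the proposition in the unperturbed case.

Finally, $h$, $x$ and $Y$ change the Hamiltonian uniformly by at most $CcN$, outside an event of exponentially small probability. For small $c$ this does not destroy the exponential bound. ∎

Fix $Q_1\in(Q_*,1/a)$ and define
$$\Gamma_t(Q)=\frac{Q}{1-tQ}\quad(Q\le Q_1),\qquad \Gamma_t(Q)=\Gamma_t(Q_1)\quad(Q>Q_1).$$
By Proposition 5, the truncation has an exponentially small effect in everything below.

## IV. Response to a Magnetic Field

**Theorem 1.** *If $aQ_*<1$, then $F(0)=F^A(0)$, and as $h\to0$,*
$$F(h)=F^A(h)-\frac{h^4}4\int\frac{aQ^2}{1-aQ}\,\mu(dQ)+o(h^4). \tag{9}$$
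*For small $h$, $F^A(h)$ equals the zero-field quenched free energy with $d$ replaced by $d+\log\cosh h$. If instead $aQ_*>1$, then $F(0)<F^A(0)$.*

Both free energies in (9) are therefore equilibrium quantities of the spin-1 model.

The formula determines $\mu$. Replace $(a,d)$ by $(a',\,d+(a-a')p/2)$ with $a'<a$. Up to a constant, this adds $-(a-a')(\rho-p)^2/4$ to $\Psi$, so $p$ and $\mu$ do not change. The integral in (9) becomes $\sum_{j\ge1}a'^{\,j}\mu_{j+1}$. These moments determine $\mu$, whose support avoids $0$.

*Proof.* At $h=0$, equations (3) and (6) give $\mathbb E\log Z_0-\mathbb E\log Z_a=O(1)$. The same holds with $Y=\epsilon N\rho$ for small $\epsilon$. This proves the two statements about zero field when $aQ_*<1$.

For later use we prove (9) with an extra parameter $x=\epsilon\theta$, where $|\epsilon|\le1$. Apply (4) with $P=q_{12}$ and $\psi=(1-tQ_{12})^{-1}$, and then with $P=1$ and $\psi=Q_{12}(1-tQ_{12})^{-2}$, truncating $\psi$ at $Q_1$. Together with (5) and (6), this gives, up to terms that vanish as $N\to\infty$,
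$$\nu(q_{12}^2)=\theta^2\nu(\Gamma_t(Q_{12})^2)+O(|h|^5),\qquad \nu|M_{12}^2-\theta Q_{12}^2|=O(|h|^3). \tag{10}$$
The covariance of $B_x$ is $\frac N2[q_{12}^2+x(M_{12}^2+M_{21}^2)+x^2Q_{12}^2]+O(1)$. By (3) and (10), the $t$-derivative of the free energy at fixed $Y$ is
$$-\tfrac14\theta^2\,\nu(k_t(Q_{12}))+O(|h|^5),$$
where, for $Q\le Q_1$,
$$k_t(Q)=(1+\epsilon)^2Q^2+\sum_{j\ge1}(j+1)t^jQ^{j+2}.$$

All coefficients of $k_t$ are nonnegative, so a Gaussian field can compensate this derivative. Let $k_t^D$ be the truncation of $k_t$ at degree $D$. Take $Y=Y_t$ to be an independent Gaussian field with covariance $\frac12N\theta^2\int_t^ak^D_{t'}(Q)\,dt'$, minus half its variance. Proposition 5 applies for small $h$. The total $t$-derivative is now $O(|h|^5)+\theta^2o_D(1)$, where $o_D(1)\to0$ as $D\to\infty$.

At $t=a$ the field $Y_t$ vanishes. At $t=0$ we have a lattice gas with covariance $\xi_0+\frac12\theta^2f$, where $f=\int_0^ak_t^D\,dt$, and with the extra term $-\frac14N\theta^2f(\rho)$. Its maximizing densities tend to $p$ as $h\to0$. By (F1) and Lemma 2(i), its free energy is $F^A(h)-\frac14\theta^2\int f\,d\mu+o(h^4)$.

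Let $h\to0$ and then $D\to\infty$. At $t=a$ and $Y=0$, both the upper and the lower limit of the free energy of (2) equal
$$F^A(h)-\frac{\theta^2}4\Big[\int\frac{aQ^2}{1-aQ}\,d\mu+a(2\epsilon+\epsilon^2)\mu_2\Big]+o(h^4). \tag{11}$$
The case $\epsilon=0$ is (9).

Now let $aQ_*>1$. Use Guerra's one-replica bound at density $p$, with $\zeta$ replaced by $(1-\epsilon)\zeta+\epsilon\delta_{bQ_*}$. Add a field on $S$ with covariance $r$ at cascade overlaps above $1-\epsilon$. By (F2), the change of $\zeta$ costs $o(\epsilon)$. The new field costs $\epsilon r^2/4a$ and changes the terminal condition by $(1-\epsilon)^{-1}\log\mathbb E_z\Lambda^{1-\epsilon}$, with $s=0$.

Since $\mathbb E_z\Lambda\log\Lambda=\varphi^2r^2/4+O(r^3)$, the bound is
$$\Psi(p)-\epsilon\big[\tfrac14(Q_*-1/a)r^2+O(r^3)\big]+o(\epsilon).$$
This is below $\Psi(p)$ for small $r$ and $\epsilon$, and it remains so at nearby densities. At all other densities, $\Psi(\rho)<\Psi(p)$ is an upper bound. ∎

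## V. Fluctuations and Chaos

The spin-glass susceptibility of a sample at zero field is
$$\chi_{SG}=N^{-1}\sum_{i,j}\langle S_iS_j\rangle^2=N\langle q_{12}^2\rangle .$$

**Theorem 2.** *Let $aQ_*<1$ and $h=0$. For every bounded continuous $f$, the differences*
$$\big\langle f(\sqrt Nq_{12},Q_{12})\big\rangle-\big\langle\mathbb E_zf\big(\sqrt{\Gamma_a(Q_{12})}\,z,\,Q_{12}\big)\big\rangle\qquad\text{and}\qquad\chi_{SG}-\langle\Gamma_a(Q_{12})\rangle$$
*tend to zero in $L^2$. Moreover,*
$$\liminf_N\operatorname{Var}\chi_{SG}\ge\sigma^2/3 .$$

*Proof.* Put $z_{lm}=\sqrt Nq_{lm}$. By (4) and (6), uniformly in $t$,
$$\nu\big(\psi\,z_{12}P(z)\big)=\nu\big(\psi\,\Gamma_t(Q_{12})\,\partial_{12}P(z)\big)+O(N^{-1/2}). \tag{12}$$
This is the recursion for Gaussian moments. Along any subsequence on which $(Q_{12},Q_{34})$ converges in law, the limits of $z_{12}$ and $z_{34}$ are therefore conditionally independent Gaussians. Their variances are $\Gamma_a(Q_{12})$ and $\Gamma_a(Q_{34})$, and all moments converge. Writing squares of Gibbs averages with four replicas gives both $L^2$ statements.

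For the variance, note that Proposition 5 makes $\rho$, $A_1/N$ and $A_2/N$ concentrate at $p$, $\alpha_1$ and $\alpha_2$. Let $f$ be a bounded function of $n^1,\dots,n^k$. Integrate $\nu(fA_j(n^1))$ by parts in $g'$, using the covariances in Appendix A. For $j=1,2$ and any $t$, this gives the identities [13]
$$k\,\nu(fQ_{1,k+1}^j)-\sum_{l=2}^k\nu(fQ_{1l}^j)-\mu_j\,\nu(f)\to0. \tag{13}$$
The case $k=1$ shows that $\nu(Q_{12}^j)\to\mu_j$. The cases $k=2,3$ with $j=1$ give
$$\nu\big((Q_{12}-Q_{13})^2\big)\to\sigma^2, \tag{14}$$
$$\operatorname{Cov}\big(\langle f(Q_{12})\rangle,\langle Q_{12}\rangle\big)=\tfrac13\operatorname{Cov}_\nu\big(f(Q_{12}),Q_{12}\big)+o(1).$$
Taking $f(Q)=Q$ shows that $\operatorname{Var}\langle Q_{12}\rangle\to\sigma^2/3$. Since $\Gamma_a'\ge1$ on $[0,Q_1)$, the covariance for $f=\Gamma_a$ is at least $\sigma^2/3-o(1)$. The Cauchy–Schwarz inequality finishes the proof. ∎

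Now take a second system with the same biquadratic couplings and independent bilinear couplings. Denote its replicas by $\tilde n^l$, and let $\nu$ also denote the joint average. Put $C_l=n^1\cdot\tilde n^l/N$ and
$$\mathcal D_N(h)=\nu\big((C_1-C_2)^2\big).$$
Disorder chaos in its weak form [14] makes the cross overlap concentrate under the product Gibbs measure, and so requires $\mathcal D_N\to0$. Let $\nu^{\rm lg}$ be the average when all replicas are drawn from the same lattice gas, that is, at $t=0$.

**Theorem 3.** *Let $aQ_*<1$.*

*(i) Let $h=0$, and let $0\le f\le1$ be a function of $g'$, $n^1,\dots,n^k$ and $\tilde n^1,\dots,\tilde n^{k'}$. With $\kappa=(1-aQ_*)^{(k^2+k'^2)/2}$,*
$$\kappa\,\nu^{\rm lg}(f)-o(1)\le\nu(f)\le\kappa^{-1}\nu^{\rm lg}(f)+o(1),$$
*uniformly in $f$. In particular,*
$$\liminf_N\mathcal D_N(0)\ge(1-aQ_*)^{5/2}\sigma^2 .$$

*(ii) In contrast, $\displaystyle\lim_{h\to0,\;h\ne0}\ \limsup_N\mathcal D_N(h)=0$.*

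*Proof.* (i) Vary $t$ in the first system only. The replicas $\tilde n^l$ are independent of $g$, so (12) applies with $\psi=f$. By (3),
$$\partial_t\nu(f)=\tfrac12\sum c_{lm}\,\nu\big(f(Nq_{lm}^2-Q_{lm})\big)=\tfrac12\sum c_{lm}\,\nu\big(f(\Gamma_t(Q_{lm})-Q_{lm})\big)+o(1).$$
Outside an event of exponentially small probability, $0\le\Gamma_t(Q_{lm})-Q_{lm}\le\Gamma_t(Q_*+\delta)$. Hence
$$|\partial_t\nu(f)|\le\tfrac12k^2\,\Gamma_t(Q_*+\delta)\,\nu(f)+o(1).$$
Apply Gronwall's inequality, using $\int_0^a\Gamma_t(Q)\,dt=-\log(1-aQ)$, and let $\delta\to0$. Then repeat the argument in the second system. The last assertion follows by taking $f=(C_1-C_2)^2$, $k=1$ and $k'=2$, and using (14) at $t=0$.

(ii) At $t=a$ and $Y=0$, the Hamiltonian (2) equals (1) plus $xR+O(x^2N)$, where
$$R=\sqrt{a/N}\sum_{i<j}g_{ij}n_in_j-\frac aN\sum_{i<j}S_iS_j .$$
By (11), for $x=\pm\epsilon\theta$ and in the limit $N\to\infty$,
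$$N^{-1}\mathbb E\log\langle e^{xR}\rangle=-\tfrac12a\theta\mu_2\,x+O(x^2)+o(h^4).$$
Use Chernoff's bound, Gaussian concentration, and the boundedness of $R/N$ in $L^2$. Letting $h\to0$ and then $\epsilon\to0$, we obtain
$$\limsup_N\nu\big|R/N+\tfrac12a\theta\mu_2\big|=o(h^2).$$

Let $f=C_1^2$. Integration by parts in $g$ does not affect the second system. It gives
$$\nu\big(fR(S^1)/N\big)=-\tfrac a2\,\nu(fM_{12}^2)+O(1/N).$$
Write $\approx$ for equality in the limit $N\to\infty$ followed by $h\to0$. Dividing by $\theta$ and using (10), we find
$$\nu(fQ_{12}^2)\approx\mu_2\,\nu(f).$$
Integration by parts in $g'$ affects both systems. Applied to $\nu(fA_2(n^1))$, it gives, with Proposition 5,
$$\nu\big(f\,[\,p^2-Q_{12}^2+C_1^2-C_2^2\,]\big)\approx(p^2-\mu_2)\,\nu(f).$$
Therefore $\nu(C_1^2(C_1^2-C_2^2))\approx0$, and by symmetry $\nu((C_1^2-C_2^2)^2)\approx0$. Since $C_l\ge0$, we have $(C_1-C_2)^2\le|C_1^2-C_2^2|$, which proves (ii). ∎

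## VI. Conclusions

The biquadratic phase has no spin-glass order of the spins, yet their equilibrium response contains its entire Parisi measure. The proof of Theorem 1 explains why. To order $h^4$, the bilinear couplings and the field act on the occupations as a mixture of random multi-spin interactions of all orders. A model with pair couplings thus generates the perturbations considered in [7].

At zero field the effect of the bilinear couplings on the overlaps of the occupations is bounded. When $\sigma^2>0$, this gives a phase with broken replica symmetry that survives the replacement of all these couplings. Theorem 3(ii) shows that the assumption $h=0$ cannot be removed.

Three points remain open. We have not treated the boundary $aQ_*=1$. At exactly zero field we identify only the first two moments of the overlap law with those of $\mu$, which is why Theorem 2 uses each sample's own overlap law. Finally, chaos in a field is proved only in weak form and in the limit $h\to0$.

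## Appendix A: Equilibrium density and first-order response

*Proof of Lemma 1.* The minimizer is unique, so $\mathcal L$ is differentiable and
$$\Psi'(\rho)=-\eta+(b\rho-\bar\tau)/2+d+\log2+a\rho/2 .$$
The relation $\Phi_x(0,\eta)=\rho-\frac12$ shows that $\eta$ has the sign of $\rho-\frac12$, and that $\eta\to\infty$ as $\rho\to1$. Since $\bar\tau<b\rho$, we have $\Psi'>0$ on $(0,\frac12]$ and $\Psi'<0$ near $1$. It remains to prove strict concavity on $(\frac12,1)$.

Fix $\rho$ in this interval, with minimizer $(\zeta,\eta)$. For $\zeta$ supported in $[0,b]$,
$$\mathcal P=\Phi(0,\eta)-(\rho-\tfrac12)\eta+\int\Big[\frac{(\tau-b\rho)^2}{4b}+\frac\tau8\Big]d\zeta .$$
At density $\rho+e$, use as a trial point the translate of $\zeta$ by $be$ and the field $\eta+ke$. Up to a constant, the trial value is
$$\Phi(-be,\eta+ke)-(\rho+e-\tfrac12)(\eta+ke),$$
where $\Phi$ is continued to negative times by the heat equation.

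Put $f_j=\partial_x^j\Phi(0,\eta)$. By (F3), $f_4\le f_3^2/f_2$ and $f_3\le0$. The second derivative of the trial value at $e=0$ is
$$\tfrac14b^2f_4+bkf_3+k^2f_2-2k\le f_2\Big(k+\frac{bf_3}{2f_2}\Big)^2-2k .$$
For $k=(2-bf_3)/2f_2$, the right side equals $(bf_3-1)/f_2\le-4$. Thus $\mathcal L$ is touched from above at every point by a function with second derivative at most $-4$, so $\mathcal L+2\rho^2$ is concave. Since $a\le4$, $\Psi$ is strictly concave. ∎

*Proof of Lemma 2.* (i) Uniformly in $\tau$,
$$(\xi_0+\epsilon f)^*(\tau)=\xi_0^*(\tau)-\epsilon f(\min(\tau/b,1))+O(\epsilon^2).$$
By compactness and uniqueness, the perturbed and unperturbed minimizers both converge to $(\zeta,\eta)$ as $(\epsilon,\rho)\to(0,p)$. Use each as a trial point for the other problem.

(ii) Up to $O(1)$, for configurations of densities $\rho,\rho'$ and overlap $Q$,
$$\mathbb EA_2A_2'=\tfrac12NQ^2,\qquad\mathbb EA_1A_2'=N\rho'(Q-\rho\rho'),\qquad\mathbb EA_1A_1'=N(Q-\rho\rho').$$
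At fixed density, adding $yA_2$ to the Hamiltonian changes $\xi_0$ by $(y\sqrt b+y^2/2)Q^2$. Adding $yA_1$ changes it by $(2y\sqrt b\rho+y^2)(Q-\rho^2)$. For small $y$ of either sign the result is convex. By the upper bound in (F1), part (i) and Lemma 1, the free energy increases by at most $y\alpha_j+o(y)$. Chernoff's bound and Gaussian concentration give the claim for $A_j$. The claim for $\rho$ follows from the uniqueness of $p$. ∎

## Appendix B: Proof of Lemma 4

Write
$$Q_s=\mathbb E\varphi^2,\qquad\chi_s=\mathbb E\varphi^2(1-\varphi)^2,\qquad y_0=Q_*/p>\tfrac12,\qquad e=Q_s/Q_*-1 .$$
By Itô's formula, $dQ_s/ds=\chi_s$. By (F2), $\chi_0\le1/b$.

**Consequences of $U\ge rQ_*$ for $r>0$.** Let $u=\mathbb E\,\ell\tanh^2\sqrt rz=1-e^{-r/2}\,\mathbb E\operatorname{sech}\sqrt rz$. Jensen's inequality gives $u\le1-e^{-r}$. Also $\mathbb E\,\ell^2\tanh^2\sqrt rz=\sinh r\ge u$.

The ratio $\varphi\ell/\Lambda$ is concave in $\ell$, and it is concave in $\varphi$ when $\ell\ge1$. Apply Jensen's inequality first with the weight $\ell\tanh^2\sqrt rz$ and then with the weight $\varphi$. With $y=Q_s/p=(1+e)y_0$, this gives
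$$U\le\frac{Q_s}{(1-y)/\sinh r+y/u}\le pu .$$
Since $y\ge\frac12$, the first bound and $U\ge rQ_*$ imply $e\ge y\,(r/u+r/\sinh r-2)$. Next,
$$\frac r{1-e^{-r}}+\frac r{\sinh r}=\frac r2+\frac{r/2}{\sinh(r/2)}\Big(\cosh\frac r2+\operatorname{sech}\frac r2\Big)\ge2+\frac r2-\frac{r^2}{12}.$$
We obtain
$$\frac e{1+e}\ge\frac{y_0\,r(6-r)}{12},\qquad ry_0\le1-e^{-r}. \tag{B1}$$
The second inequality gives $r<1.6$. If $y_0\ge4/5$, it gives $r\le1/2$.

**Consequences of $V=Q_*+s/b$.** We have
$$V-Q_s=\mathbb E\big[\varphi^2(1-\varphi)^2(\ell-1)^2/\Lambda\big],\qquad 1/\Lambda\le1-\varphi+\varphi/\ell .$$
Put $c_r=\cosh r-1=\mathbb E(\ell-1)^2$. The number $1-u$ is the least mean-square error in estimating a uniform sign from a Gaussian observation with signal-to-noise ratio $r$. Linear estimation shows that it is at most $1/(1+r)$. Hence
$$\mathbb E\,\frac{(\ell-1)^2}\ell=e^r(1-u)-1\le\frac{e^r}{1+r}-1\le c_r,$$
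where the last step is equivalent to $\tanh r\le r$. Therefore
$$\frac sb\le\int_0^s\chi_{s'}\,ds'+c_r\chi_s. \tag{B2}$$

**Bounds on $\chi_s$.** The drift of $X$ points away from the origin. For an even function $f$ decreasing in $|x|$, it follows that $\mathbb Ef(X_\tau)\le\mathbb Ef(\eta+\sqrt\tau z)$.

For $\tau\ge bQ_*$ we have $\varphi(1-\varphi)=v(X_\tau)$, where $v(x)=(2\cosh\frac x2)^{-2}$. This function satisfies
$$\int v=1,\qquad\int v^2=\tfrac16,\qquad\int v^2\cosh\tfrac x2\,dx=\tfrac\pi{16}.$$
Thus
$$p-Q_*\le(2\pi bQ_*)^{-1/2},\qquad\chi_s\le\bar\chi:=(72\pi bQ_*)^{-1/2}. \tag{B3}$$

*Case 1: $b\le32\pi Q_*$, or $\eta\ge\eta_0:=bp^2/3$.* We claim that $b\chi_s\le2/3$ for all $s$. Under the first condition this follows from (B3). Under the second, the Gaussian bound decreases in $\eta$, and $\eta_0/\tau\le1/2$. Hence
$$\chi_s\le\frac{\exp(-\eta_0^2/2\tau)}{\sqrt{2\pi\tau}}\cdot\frac\pi{16}\le\frac{0.048}{\eta_0}\le\frac{0.58}b .$$

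Let $\hat\chi=\min(\bar\chi,2/3b)$. Then (B2) gives $s\le3b\hat\chi c_r$, so $r=0$ forces $s=0$. If $r>0$, then $c_r\le r$ because $r<1.6$. Using $Q_*\ge1/4$,
$$e\le\frac{\hat\chi s}{Q_*}\le\frac{c_r}{24\pi Q_*^2}\le\frac{2r}9 .$$
Now (B1) requires $(9+2r)(6-r)\le48$. This is false for $0<r<1.6$.

*Case 2: $b>32\pi Q_*$ and $\eta<bp^2/3$.* By (B3), $y_0(1-y_0)\le1/(8\pi p^2)<4/25$. Hence $y_0>4/5$, $Q_*>2/5$, $bQ_*>16$ and $r\le1/2$.

We claim that
$$\chi_s\le\chi_0\,e^{-\gamma s},\qquad\gamma=\tfrac18-\tfrac1{18}=\tfrac5{72}. \tag{B4}$$
The argument extends [15, Proposition 5.5] to a general Parisi measure, using the density transformation of [16, Section 4].

By Girsanov's theorem, for $\tau\ge bQ_*$ the density of $X_\tau$ is $e^{\Phi(\tau,x)}$ times the density of $\eta+W_\tau$ weighted by $\exp[-\int\Phi(\tau',\eta+W_{\tau'})\,d\zeta(\tau')]$. Let $G_\tau$ be the even part of this weighted density, and put $c(x)=\cosh(x/3)$.

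At time $bp^2$, before $\zeta$ has any mass, the even part is proportional to $\cosh(\eta x/bp^2)\,e^{-x^2/2bp^2}$. Its ratio to $c$ decreases in $|x|$, because $0\le\eta/bp^2<1/3$. Two operations preserve this property:

- multiplication by an even decreasing function, such as $e^{-\epsilon\Phi}$;
- the heat flow, which acts on the ratio, up to a constant factor, as the diffusion with drift $c'/c$. The modulus of that diffusion is stochastically monotone.

Approximating the integral against $\zeta$ by finite sums shows that $k=G_\tau/c$ decreases in $|x|$.

For $\tau=bQ_*+s$ we have $\chi_s=e^{-\tau/8}\int wG_\tau$, where $w=(2\cosh\frac x2)^{-3}$. For $s>0$ the function $G_\tau$ solves the heat equation, and
$$\int wG_\tau''=\tfrac19\int wG_\tau+\int k'(wc'-w'c)\le\tfrac19\int wG_\tau .$$
This proves (B4).

Insert (B4) and $\chi_0\le1/b$ into (B2). The result is
$$c_r\ge se^{\gamma s}-\frac{e^{\gamma s}-1}\gamma\ge\frac{\gamma s^2}2 .$$
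Again $r=0$ forces $s=0$. For $0<r\le1/2$ we get $s\le2\gamma^{-1/2}\sinh(r/2)\le4r$, so $e\le s/(bQ_*)\le r/4$. But (B1) gives $e\ge11r/30$, a contradiction. ∎
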